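# Faithful PersLay: Optimal width and margin of persistence layers

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds for PersLay, a standard learnable vectorization of persistence diagrams, favor narrow layers with small weights. Under mean or $k$-max aggregation, they do not involve the number $N$ of diagram points. We ask how narrow a layer can be if it must still distinguish diagrams at bottleneck distance $\varepsilon$. For the Gaussian point transformation with bandwidth $\tau$, constant weights and freely learned centers, we prove that the least width is
$$\Theta\big(\min\{N,\ \varepsilon^{-2}\ln^2N+\tau^{-2}\ln N\}\big),$$
with absolute constants. Narrower layers have exact collisions, which neither a classification head nor a parallel message-passing network can repair. We also determine the order of the exponent in the separation margin. At any fixed bandwidth, detecting a single bar forces weight norms of size $N^{\Omega(\ln\ln N)}$, although $O(\varepsilon^{-2}\ln^2N)$ samples suffice to learn this task. The two laws single out the bandwidth $\varepsilon/\sqrt{\ln N}$, at which the width is optimal and the margin is inverse polynomial.

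## 1 Introduction

Persistent homology summarizes a filtered graph by a multiset of points in the plane, its persistence diagram. PersLay [5] turns such a diagram into a vector by transforming each point and aggregating the results. Its special cases include persistence images [1], landscapes and silhouettes, and its output is often concatenated with that of a graph neural network (GNN).

Brilliantov, Souza and Garg [3] gave PAC-Bayes bounds for these models and drew two design rules from them. The PersLay dimension should be kept small. Mean or $k$-max aggregation should be preferred to the sum, because this removes the diagram size $N$ from the bound. Both rules presuppose that the layer still sees the diagram. How small can the width and the weights be before it no longer does?

We call a layer *faithful* if it separates diagrams of equal size at most $N$ whose bottleneck distance is at least $\varepsilon$. The theory of multiset functions gives injective Gaussian layers of width $4N+1$, and exact injectivity requires width of order $N$ [2, 17]. We show that at finite resolution the answer is exponentially smaller but still unbounded. For fixed $\varepsilon$ and $\tau$ it is $\Theta(\ln^2N)$.

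The lower bound must cover arbitrary centers and arbitrary decoders, so arguments based on conditioning do not apply. We use a general dichotomy (Lemma 2): either the layer has an exact collision, or a combination of its coordinates approximates an indicator function to within $2/N$. A rank argument then counts the Gaussians that such an approximation needs, whatever their coefficients.

Table 1: Overview of the results.

| **Section 3: Faithful PersLay** | |
| --- | --- |
| Collision or indicator | Lm. 2 |
| Optimal width | Thm. 1 |
| A single task; non-constant weights | Cor. 1 |
| Optimal margin | Thm. 2 |
| Other transformations and aggregations | Tab. 2 |
| **Section 4: Compositional lower bounds** | |
| Norms of an MLP head | Cor. 2 |
| A GNN in parallel | Cor. 3 |

**The main contributions** are:

(Width) We find the least faithful width of Gaussian PersLay up to absolute constants, simultaneously in $N$, $\varepsilon$ and $\tau$. Whenever that width is sublinear, a uniform grid of centers is optimal.

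(Margin) We prove matching bounds, up to a constant in the exponent, on the inverse bottleneck stability of unweighted Gaussian persistence surfaces. They show how $N$ re-enters norm-based generalization bounds.

## 2 Preliminaries

This section fixes notation, defines faithfulness, and recalls a result on exact injectivity.

**Notation.** Throughout, $N\ge2$, $\tau>0$ and $0<\varepsilon\le\varepsilon_0:=1/5000$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write
$$\ell=\ln N,\qquad \tau_*=\frac{\varepsilon}{\sqrt\ell},\qquad R=\max\Big\{\frac{\ell}{\varepsilon},\frac{\sqrt\ell}{\tau}\Big\},\qquad H=\min\{N,R^2\}.$$
Distances between points refer to the maximum norm.

**Persistence diagrams** are finite multisets in $\{p:0\le p_1<p_2\le1\}$. The bottleneck distance $d_B$ is the least possible value of the largest displacement in a matching, where points may also be matched to the diagonal. Our hard instances lie in the square $Q=[0,\frac14]\times[\frac34,1]$, whose center we denote by $z_0$.

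**Persistence layers.** A PersLay of width $h$ computes
$$\Phi(D)=\mathrm{Agg}\,\{\!\{\omega(p)\varphi(p):p\in D\}\!\}\in\mathbb R^h .$$
As in [3], a coordinate of $\varphi$ with parameter $t$ is a triangle $\max\{0,p_2-|t-p_1|\}$, a line (an affine function of $p$), or a Gaussian
$$\Gamma_p(t)=\exp\big(-\|p-t\|_2^2/2\tau^2\big).$$
A *Gaussian PersLay* has $\omega\equiv1$, sum or mean aggregation, a common bandwidth $\tau$, and arbitrary centers $t_1,\dots,t_h\in\mathbb R^2$. This is the layer used in the main experiments of [3].

**Faithfulness.** A layer is *faithful* if $\Phi(D)\ne\Phi(D')$ whenever $|D|=|D'|\le N$ and $d_B(D,D')\ge\varepsilon$. Since the sizes agree, sum and mean aggregation are equivalent here.

Let $X,Y\subset Q$ be at distance at least $\varepsilon$. A *split pair* consists of diagrams $D,D'$ supported on $X\cup Y$ with $|D|=|D'|\le N$ and $|D\cap X|=|D'\cap X|+1$. Every matching must either cross between $X$ and $Y$ or use the diagonal, so $d_B(D,D')\ge\varepsilon$.

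In the *detection task*, a diagram with at most $N$ points is *positive* if it contains $z_0$. It is *negative* if all its points are at distance at least $\varepsilon$ from $z_0$.

**Exact injectivity** is supplied by a special case of the finite witness theorem.

**Lemma 1** (Amir et al. [2, Theorem 3.4]). *Let $F:\mathbb R^k\times\mathbb R^2\to\mathbb R$ be real analytic. For almost all $t_1,\dots,t_{2k+1}$, the following holds for all $x,y$: if $F(x;t_i)=F(y;t_i)$ for every $i$, then $F(x;\cdot)=F(y;\cdot)$.*

## 3 Faithful PersLay

We begin with a statement about every continuous sum-aggregated layer. We then apply it to the width and margin of Gaussian layers, and to the other special cases of PersLay.

---

**General recipe for collisions**

**Lemma 2.** *Let $\psi:Q\to\mathbb R^h$ be continuous, with $1\le h\le N/8$. Let $X,Y\subset Q$ be nonempty, compact, path-connected and at distance at least $\varepsilon$. Then at least one of the following holds.*

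- *(a) Some split pair on $X\cup Y$ satisfies $\sum_{p\in D}\psi(p)=\sum_{p\in D'}\psi(p)$. If $X$ is a single point, we may take $D'\subset Y$.*
- *(b) Some function $g=a_0+\langle a,\psi\rangle$ satisfies $|g-1|\le2/N$ on $X$ and $|g|\le2/N$ on $Y$.*

---

*Proof sketch.* If (b) fails, convex separation gives a collision between two measures with real weights. Repeated use of the Borsuk–Ulam theorem moves their atoms so that the weights become integers, with no error and at most $2h$ extra pairs of points. The full proof is in Appendix A. □

**Discussion.** The size of $a$ is unrestricted, and the collision in (a) is exact. Lower bounds obtained from Lemma 2 therefore hold in infinite precision and for discontinuous heads.

**Applying Lemma 2 to the width.** The following is our main result.

**Theorem 1** (Optimal width). *The least width of a faithful Gaussian PersLay is $\Theta(H)$. More precisely:*

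1. *A uniform grid of $O(R^2)$ centers is faithful, and so is almost every choice of $4N+1$ centers.*
2. *Every Gaussian PersLay of width $h\le cH$ takes the same value on both members of some split pair.*

*Proof sketch.* If $G$ is a combination of $k$ Gaussians, the kernel $G(\frac{x+y}2)e^{-\|x-y\|_2^2/8\tau^2}$ has rank at most $k$. In the absence of collisions, Lemma 2 supplies combinations that are nearly constant on a square or concentrated near a point. On a grid of spacing about $1/\sqrt H$, their kernels are close to rescaled convolution matrices with a band of radius $\ell/50$. Half of the singular values of such a convolution matrix are at least $N^{-1/9}$, which is far above the error. Hence $k\ge cH$. For part 1, Hall's theorem reduces faithfulness to approximating smoothed indicators. The full proof is in Appendices B–D. □

One might hope that centers trained for a single task, or a persistence-dependent weight, would avoid the lower bound. At a fixed bandwidth and for large $N$, neither does.

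**Corollary 1.** *Let $\tau\ge1/(10\sqrt\ell)$ and $h\le c\min\{N,\ell^2/\varepsilon^2\}$.*

1. *Every Gaussian PersLay of width $h$ maps some positive and some negative diagram of equal size to the same vector.*
2. *The layer remains unfaithful if $\omega\equiv1$ is replaced by any continuous weight with $0<\max_Q\omega\le N^{1/5}\min_Q\omega$.*

**Applying Lemma 2 to the margin.** Define the separation available to a sum-aggregated layer of unlimited width by
$$\mathfrak m=\inf_{\substack{|D|=|D'|\le N\\ d_B(D,D')\ge\varepsilon}}\ \sup_{t\in\mathbb R^2}\Big|\sum_{p\in D}\Gamma_p(t)-\sum_{p\in D'}\Gamma_p(t)\Big| .$$

**Theorem 2** (Optimal margin). *There is an absolute constant $C_0\ge1$ such that, if $\varepsilon\ge\ell/\sqrt N$ and $\tau\ge C_0\tau_*$, then $R=\ell/\varepsilon$ and*
$$(1+\tau^2R)^{-CR}\ \le\ \mathfrak m\ \le\ (1+\tau^2R)^{-cR}.$$
*The lower bound holds with $t$ restricted to the grid of Theorem 1. The upper bound is witnessed by one positive and one negative diagram.*

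Write $\tau=\kappa\tau_*$ with $\kappa\ge1$, so that $\tau^2R=\kappa^2\varepsilon$. Concavity of the logarithm gives
$$\ell\ln(1+\kappa^2)\ \le\ R\ln(1+\tau^2R)\ \le\ \kappa^2\ell. \tag{1}$$
In the range of Theorem 2, the margin is thus inverse polynomial in $N$ exactly when $\kappa$ stays bounded. Below $\tau_*$, the width grows like $(\tau_*/\tau)^2$ until it reaches order $N$. This makes $\tau_*$ the critical bandwidth.

**PersLay's other special cases.** Table 2 is proved in Appendix D. Among the built-in layers with constant weight, only summed or averaged Gaussians are faithful at sublinear width. The fourth row uses a soft assignment, in the spirit of persistence codebooks [19]. It removes the factor $\ln^2N$, which no choice of centers or bandwidth can do alone.

Table 2: **Least faithful width.**

| Transformation and weight | Aggregation | Width |
| --- | --- | --- |
| Gaussian, $\omega\equiv1$ | sum, mean | $\Theta(H)$ |
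| Triangle or line, $\omega\equiv1$ | sum, mean | none suffices if $N\ge3$ |
| Any | $k$-max, with $k$ chosen per coordinate | at least $N$ |
| Gaussian, $\omega(p)=1/\sum_i\Gamma_p(t_i)$, $\tau\le c\tau_*$ | sum, mean | $O(\varepsilon^{-2})$ |
| Any continuous | sum, mean | $\Omega(\min\{N,\varepsilon^{-2}\})$ |

## 4 Compositional lower bounds

We now turn to the two compositions studied in [3]: an MLP after the layer, and a GNN beside it.

**Corollary 2** (Composition with an MLP). *Assume the hypotheses of Theorem 2. Let a Gaussian PersLay of width $h$ be followed by an MLP with 1-Lipschitz activations, and let $\Pi$ be the product of the spectral norms of its weight matrices. If the model classifies the two diagrams of Theorem 2 correctly with margin $\gamma>0$, then*
$$h\,\Pi^2/\gamma^2\ \ge\ (1+\tau^2R)^{cR}.$$
*On the other hand, the affine thresholds on the sum-aggregated grid layer form a class of VC dimension $O(R^2)$ that contains a solution of the detection task.*

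For this model, the expression under the square root in [3, Eq. (10)] is at least $c\,h\Pi^2/(\gamma^2m)$, where $m$ is the sample size. Indeed, in their notation, $T\ge\Pi$, $\|\mathbf w\|_2\sum_i1/S_i\ge1$, $\bar\eta\le1$ and $C_1\ge c$. For fixed $\varepsilon$ and $\tau$, that bound is therefore vacuous for every margin-$\gamma$ detector until $m\ge N^{\Omega(\ln\ln N)}$, under mean as well as sum aggregation. Yet empirical risk minimization on the grid learns the task to constant accuracy from $O(\varepsilon^{-2}\ln^2N)$ samples.

**Corollary 3** (A GNN in parallel). *Filter graphs by a scalar vertex attribute. Apply Gaussian PersLays of bandwidth $\tau$ and total width $h\le cH$ to the four types of extended persistence diagram. Then there are two attributed graphs, each on at most $16N$ vertices, such that:*

- *all these layers, and every message-passing GNN with a permutation-invariant readout, agree on the two graphs;*
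- *their ordinary 0-dimensional diagrams are at bottleneck distance at least $\varepsilon$.*

A wide GNN therefore cannot compensate for a narrow PersLay.

## 5 Related Works

**Width of multiset functions.** Wagstaff et al. [17], Amir et al. [2] and Syed et al. [16] bound the width needed for injectivity or universality. The last of these also obtains collisions from the Borsuk–Ulam theorem. Such bounds are at least linear in $N$ and do not describe a fixed bottleneck resolution. To our knowledge, Theorem 1 is the first sharp width law in that setting for a layer with learned centers.

**Inverse stability.** Carrière and Bauer [4] proved obstructions to bi-Lipschitz embeddings of diagrams. Mitra and Virk [13] designed landmark embeddings with explicit distortion, and Pegoraro [14] proved Hölder inverse bounds for kernel embeddings in transport distances. For Gaussian mixtures, sharp rates are known when the number of atoms is fixed and the resolution tends to zero [6, 8, 18]. Hundrieser et al. [8] treat uniform weights, as we do. They prove identifiability from few bins on the line and leave that question aside in higher dimensions. Theorem 2 uses moment matching, as these works do, but concerns a growing number of atoms in the bottleneck metric.

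**Techniques.** The halving step in Lemma 2 is the Hobby–Rice argument [7]. Its iteration is close to that of Stromquist and Woodall [15], and related rounding appears in Kane's work on designs [9]. Ma, Wu and Yang [10] use low-rank approximation of Toeplitz moment matrices to bound the order of univariate Gaussian mixtures. Theirs is the closest precedent for our rank argument, which must handle signed bivariate combinations and a bump of unknown shape. Lemma 4 combines Szegő's classical determinant bound with Mahler's inequality [11]. The Poisson summation step in Lemma 7 is standard in Gaussian quasi-interpolation [12].

## 6 Conclusion, Broader Implications, and Limitations

The diagram size can be removed from the formula of a generalization bound, but a faithful Gaussian PersLay pays for it through its width and its norms. We determined both costs. They suggest tying the bandwidth to the target resolution, and normalizing the weight function when width matters.

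The results are worst-case scaling laws, and we report no experiments. The constants, including $\varepsilon_0$, are far from practical, and particular data distributions may need far fewer units. The lower bound uses a common bandwidth. Whether separately learned bandwidths reduce the faithful width remains open.

# A Proof of the main lemma

Let
$$S=\{\psi(p)-\psi(q):\ p,q\in X\ \text{ or }\ p,q\in Y\},$$
and let $S_k$ be the set of sums of $k$ elements of $S$. The set $S$ is compact, symmetric and contains $0$. Hence the sets $S_k$ are compact and increasing.

**Halving.** We claim that $\frac12S_{3h}\subset S_{2h}$. Let $v=\sum_{j=1}^{3h}(\psi(p_j)-\psi(q_j))$. Join each $q_j$ to $p_j$ by a path in $X$ or in $Y$. Translate the images of these paths under $\psi$ and concatenate them. This gives a continuous curve $\alpha:[0,3h]\to\mathbb R^h$ with total increment $v$, whose increment over any subinterval of any $[j-1,j]$ lies in $S$.

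For a unit vector $x\in\mathbb R^{h+1}$, put $u_i=3h\sum_{j\le i}x_j^2$. The map
$$x\mapsto\sum_{i=1}^{h+1}\operatorname{sgn}(x_i)\big(\alpha(u_i)-\alpha(u_{i-1})\big)\in\mathbb R^h$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At this zero, the integers and $u_1,\dots,u_h$ cut $[0,3h]$ into at most $4h$ signed intervals. The increments of either sign sum to $v/2$, and one sign occurs at most $2h$ times. This proves the claim.

**Rounding.** Let $s_1,\dots,s_h\in S$. We claim that $\sum_j\theta_js_j\in S_{2h}$ for all $\theta_j\in[0,1]$. For dyadic $\theta_j<1$, write $\theta_j=(d_j+\theta_j')/2$, where $d_j\in\{0,1\}$ and $\theta_j'$ has one binary digit fewer. By induction on the number of digits, the sum lies in $\frac12(S_h+S_{2h})\subset S_{2h}$. The general case follows by compactness.

By Carathéodory's theorem, with $0$ as one of the vertices, any point of $M\operatorname{conv}S$ equals $\sum_{j\le h}\theta_js_j$ with $s_j\in S$, $\theta_j\ge0$ and $\sum_j\theta_j\le M$. Separating integer and fractional parts gives
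$$M\operatorname{conv}S\subset S_{\lfloor M\rfloor+2h}. \tag{2}$$

**The dichotomy.** Fix $x_0\in X$ and $y_0\in Y$, and put $v=\psi(x_0)-\psi(y_0)$.

If $v\in\frac N2\operatorname{conv}S$, then (2) gives $v=\sum_{j\le k}(\psi(p_j)-\psi(q_j))$ with $k\le3N/4\le N-1$. Discard the pairs with $p_j=q_j$. Then $D=\{\!\{x_0,q_1,\dots,q_k\}\!\}$ and $D'=\{\!\{y_0,p_1,\dots,p_k\}\!\}$ satisfy (a).

Otherwise, convex separation gives a vector $a$ with $\langle a,v\rangle=1$ and $|\langle a,s\rangle|\le2/N$ for all $s\in S$. Then $g=\langle a,\psi-\psi(y_0)\rangle$ satisfies (b). □

# B Rank analysis

In this appendix, $N$ exceeds a sufficiently large absolute constant $N_0$. We translate the plane so that $z_0=0$ and $Q=[-\frac18,\frac18]^2$. All Gaussians have bandwidth $\tau$, and combinations have arbitrary real coefficients. Put
$$\lambda=\tau\sqrt\ell,\qquad r=\lfloor\ell/50\rfloor,$$
so that $R=\ell/\min\{\varepsilon,\lambda\}$ and $2^{-8r}\ge N^{-1/9}$.

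**Lemma 3** (Rank certificate). *Let $G$ be a combination of $k$ Gaussians. Let $A$ be a finite matrix with $n$ columns, indexed by points of the plane, with entries*
$$A(x,y)=G\Big(\frac{x+y}2\Big)\,e^{-\|x-y\|_2^2/8\tau^2}.$$
*Suppose that $A=A_0+Z$, that $A_0$ has at least $n/2$ singular values of size at least $N^{-1/4}$, and that $\|Z\|_F^2\le nN^{-1/2}/4$. Then $k\ge n/4$.*

*Proof.* By the parallelogram law, a Gaussian with center $t$ contributes a multiple of $e^{-\|x-t\|_2^2/4\tau^2}e^{-\|y-t\|_2^2/4\tau^2}$ to $A$. Thus $\operatorname{rank}A\le k$. The Eckart–Young theorem now gives $\|Z\|_F^2\ge(n/2-k)N^{-1/2}$. □

**Lemma 4** (Convolutions). *Let $b:\mathbb Z^2\to\mathbb R$ be supported in $\{-r,\dots,r\}^2$, with $b(0)=1$. Let $U,V\subset\mathbb Z^2$ be finite, with $U\supset V+\{-r,\dots,r\}^2$. Then at least $|V|/2$ singular values of $(b(u-v))_{u\in U,v\in V}$ are at least $2^{-8r}$.*

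*Proof.* Hats denote Fourier series, and integrals are over the torus with its probability measure. Mahler's inequality [11] says that the absolute values of the coefficients of a polynomial $P$ of bidegree $(d_1,d_2)$ sum to at most $2^{d_1+d_2}\exp\int\ln|P|$. Therefore $\int\log_2|\hat b|\ge\log_2\|b\|_1-4r$.

Let $e_j$ be an orthonormal basis of right singular vectors, with singular values $\sigma_j$. The matrix computes a full convolution, so $\sigma_j^2=\int|\hat b|^2|\hat e_j|^2\le\|b\|_1^2$. Jensen's inequality gives $\log_2\sigma_j\ge\int|\hat e_j|^2\log_2|\hat b|$. Moreover, $\sum_j|\hat e_j|^2=|V|$ pointwise. Hence the nonnegative numbers $\log_2(\|b\|_1/\sigma_j)$ have mean at most $4r$, and at least half of them are at most $8r$. Finally, $\|b\|_1\ge1$. □

**Lemma 5** (Plateaus). *Let $\lambda\le1/125$. If a combination $G$ of $k$ Gaussians satisfies $|G-1|\le4/N$ on an axis-parallel square of side $1/10$, then $k\ge c\min\{N,\ell^2/\lambda^2\}$.*

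*Proof.* Center the square at $0$. Put $\rho=3\max\{\lambda,\ell/\sqrt N\}\le1/40$ and $\delta=\rho/r$. Index the rows of $A$ by $\delta\mathbb Z^2\cap[-\frac1{20},\frac1{20}]^2$ and its columns by $\delta\mathbb Z^2\cap[-\frac1{40},\frac1{40}]^2$. Since $1/\delta\le\sqrt N/150$, there are at most $N$ rows. There are $n\ge(40\delta)^{-2}$ columns.

Let $A_0(x,y)=e^{-\|x-y\|_2^2/8\tau^2}$ if $\|x-y\|_\infty\le\rho$, and $0$ otherwise. Lemma 4 applies to $A_0$. Outside the band, the exponential is at most $N^{-9/8}$. All entries of $A-A_0$ therefore have size at most $4/N$, so $\|A-A_0\|_F^2\le16n/N$. Lemma 3 gives $k\ge n/4\ge c\,r^2/\rho^2$. □

**Lemma 6** (Bumps). *Let $\varepsilon\ge\ell/\sqrt N$ and $\lambda\ge40\varepsilon$. Put $Q_1=[-\frac19,\frac19]^2$, and enumerate $5\lambda\mathbb Z^2\cap[-\frac1{16},\frac1{16}]^2$ as $z_1,\dots,z_J$. Suppose that the span of $k$ Gaussians contains functions $G_1,\dots,G_J$ with*
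$$\max_{Q_1}|G_j|\ge\tfrac12,\qquad |G_j(p)|\le4N^{-4/5}\ \text{ for }p\in Q_1\text{ with }\|p-z_j\|_\infty>2\varepsilon .$$
*Then $k\ge c\,\ell^2/\varepsilon^2$.*

*Proof.* Put $\rho=4\varepsilon$, $\delta=\rho/r$ and $s=\min\{\lambda/10,1/100\}$, so that $\delta\le\rho\le s$. Let $q_j$ maximize $|G_j|$ on $Q_1$. Then $\|q_j-z_j\|_\infty\le2\varepsilon$. After dividing $G_j$ by $G_j(q_j)$, we have on $Q_1$
$$G_j(q_j)=1,\qquad|G_j|\le1,\qquad|G_j(p)|\le8N^{-4/5}\ \text{ if }\|p-q_j\|_\infty>\rho. \tag{3}$$

**The matrix.** Let $U=\delta\mathbb Z^2\cap[-2s,2s]^2$ and $V=\delta\mathbb Z^2\cap[-s,s]^2$. Take $G=\sum_j\chi_jG_j$, with independent uniform signs $\chi_j$. Form the matrix $A$ of Lemma 3 with rows $x=q_j+2u$ and columns $y=q_j-2v$, where $j\le J$, $u\in U$ and $v\in V$. Every midpoint has maximum norm at most $\frac1{16}+4s$, so it lies in $Q_1$.

Counting lattice points gives $\max\{1,\frac1{80\lambda}\}\le\sqrt J\le1+\frac1{40\lambda}$, and hence $\frac1{800}\le s\sqrt J\le\frac1{80}$. Also, $1/\delta\le\sqrt N/200$. The number of rows is therefore $J|U|\le J(5s/\delta)^2\le N$. The number of columns is
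$$n\ge J(s/\delta)^2\ge(800\delta)^{-2}\ge c\,\ell^2/\varepsilon^2 .$$

**The main term.** The $j$th diagonal block of $A$ has entries $G(q_j+u-v)e^{-\|u+v\|_2^2/2\tau^2}$. Let $A_0$ be block diagonal, retaining in block $j$ only the summand $\chi_jG_j$ and only the entries with $\|u-v\|_\infty\le\rho$. By the parallelogram law, this block equals
$$\chi_j\,e^{-\|u\|_2^2/\tau^2}\;b_j(u-v)\;e^{-\|v\|_2^2/\tau^2},\qquad b_j(w)=G_j(q_j+w)\,e^{\|w\|_2^2/2\tau^2}\,\mathbf 1[\|w\|_\infty\le\rho].$$
Lemma 4 applies to $b_j$. The least entries of the two diagonal factors have product at least $e^{-10s^2/\tau^2}\ge N^{-1/10}$. So at least $n/2$ singular values of $A_0$ are at least $N^{-1/9-1/10}\ge N^{-1/4}$.

**The error.** Let $Z=A-A_0$. In an off-diagonal block, $\|x-y\|_\infty\ge5\lambda-7s\ge4\lambda$, so the entries have size at most $JN^{-2}\le1/N$.

In diagonal block $j$, each midpoint is at distance at least $5\lambda-4s>\rho$ from every $q_i$ with $i\ne j$. By (3), each entry of $Z$ there has the form $\sum_i\chi_i\eta_i$, with deterministic $|\eta_i|\le8N^{-4/5}$. Its second moment is at most $64JN^{-8/5}$.

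Each column of $Z$ thus has expected squared norm at most $64J|U|N^{-8/5}+1/N\le65N^{-3/5}$. For some choice of signs, $\|Z\|_F^2\le65nN^{-3/5}\le nN^{-1/2}/4$. Lemma 3 finishes the proof. □

# C Approximation analysis

Here we use the original coordinates and allow every $N\ge2$.

**Lemma 7.** *Let $W\ge L\ge1$ and $\tau W\ge\sqrt L$. For $|\xi|\le W$, there are complex numbers $a_j$ with $|j|\le CW$, continuous in $\xi$, such that*
$$\sup_{x\in[0,1]}\Big|e^{i\xi x}-\sum_ja_je^{-(x-j/W)^2/2\tau^2}\Big|\le Ce^{-L},\qquad\sum_j|a_j|\le CW(1+\tau^2W)^{CW}.$$

*Proof.* **Case $\tau^2W\le1$.** Put $a_j=e^{i\xi j/W+\tau^2\xi^2/2}/(\sqrt{2\pi}\,\tau W)$. Poisson summation gives
$$\sum_{j\in\mathbb Z}a_je^{-(x-j/W)^2/2\tau^2}=\sum_{k\in\mathbb Z}e^{i(\xi+2\pi kW)x}\,e^{-\tau^2[(\xi+2\pi kW)^2-\xi^2]/2}.$$
The bracket is at least $26k^2W^2$, so the terms with $k\ne0$ contribute at most $Ce^{-L}$.

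Now discard the indices $|j|>4W$. For these, $|x-j/W|\ge3$, and we have $1/\tau^2\ge W$. Their total contribution is at most
$$\frac{e^{W/2}}{\tau W}\,e^{-9W/4}\sum_{j\in\mathbb Z}e^{-(x-j/W)^2/4\tau^2}\le Ce^{-L}.$$
The remaining coefficients have absolute sum at most $9We^{\tau^2W^2/2}\le9W(1+\tau^2W)^W$.

**Case $\tau^2W>1$.** Put $\alpha=1/(\tau^2W)<1$ and $y=(e^{\alpha x}-1)/(e^\alpha-1)\in[0,1]$. The inverse map $x(y)=\alpha^{-1}\log(1+(e^\alpha-1)y)$ is holomorphic near the disk $|y-\frac12|\le1$. On that disk,
$$|x'(y)|\le\frac{e-1}{1-(e-1)/2}<13,$$
and so $|x(y)|\le20$. The function $F(y)=\exp(i\xi x(y)+x(y)^2/2\tau^2)$ is thus bounded there by $e^{220W}$. By Cauchy's estimates, its Taylor polynomial $P$ at $\frac12$ of degree $d=\lceil320W\rceil$ has error at most $e^{220W}2^{-d}\le e^{-L}$ on $[0,1]$.

It follows that $e^{-x^2/2\tau^2}P(y)$ approximates $e^{i\xi x}$ to within $e^{-L}$. This function is a combination of
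$$e^{-x^2/2\tau^2}e^{\alpha jx}=e^{j^2/(2\tau^2W^2)}\,e^{-(x-j/W)^2/2\tau^2},\qquad0\le j\le d .$$
As a polynomial in $e^{\alpha x}$, the function $y-\frac12$ has coefficients of absolute sum at most $3/\alpha$. Hence
$$\sum_j|a_j|\le(d+1)\,e^{220W}(3/\alpha)^d\,e^{d^2/(2\tau^2W^2)}\le(1+\tau^2W)^{CW}. \qquad\square$$

Put $\zeta=4N^{-8}$. Call $f:[0,1]^2\to[0,1]$ a *test function* for a multiset $B$ if $f\ge1-\zeta$ on $B$, and $f\le\zeta$ at all points at distance at least $\varepsilon$ from $B$.

**Lemma 8.** *If $|D|=|D'|\le N$ and $d_B(D,D')\ge\varepsilon$, there is a submultiset $B\subset D$ such that every test function for $B$ satisfies $\sum_Df-\sum_{D'}f\ge15/16$.*

*Proof.* Join points of $D$ and $D'$ whose distance is less than $\varepsilon$. This bipartite graph has no perfect matching. By Hall's theorem, some $B\subset D$ has at most $|B|-1$ neighbors. The difference of the sums is then at least $1-2N\zeta\ge15/16$. □

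**Lemma 9.** *There is a uniform grid of $O(R^2)$ centers $t_i$ with the following property. Every multiset $B\subset[0,1]^2$ of size at most $N$ has a test function $f$ and real coefficients $a_i$ with*
$$\sup_{p\in[0,1]^2}\Big|f(p)-\sum_ia_i\Gamma_p(t_i)\Big|\le\frac1{16N},\qquad\|a\|_1\le CN\ell R^2(1+\tau^2R)^{CR}.$$

*Proof.* Let $E$ be the open $\varepsilon/2$-neighborhood of $B$, which has area at most $N\varepsilon^2$. Put $w=\varepsilon/(8\sqrt\ell)$ and $f=\mathbf 1_E*\mathcal N(0,w^2I)$. Since $4e^{-\varepsilon^2/8w^2}=\zeta$, this is a test function.

By Fourier inversion, $f(p)=\int e^{i\langle\xi,p\rangle}\mu(\xi)\,d\xi$, where $|\mu(\xi)|\le(2\pi)^{-2}N\varepsilon^2e^{-w^2\|\xi\|_2^2/2}$. In particular, $\int|\mu|\le11N\ell$.

Take $L=C_1\ell$ and $W=C_1R$, where $C_1\ge2$. Discard the frequencies with $\|\xi\|_2>W$. For the others, replace $e^{i\xi_1p_1}e^{i\xi_2p_2}$ by the product of the approximants from Lemma 7. Then integrate and take real parts. The error is at most
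$$11N\ell\,\big(N^{-C_1^2/128}+CN^{-C_1}\big),$$
which is at most $1/(16N)$ for a large absolute constant $C_1$. The coefficient bound follows from that of Lemma 7. □

# D Proofs of theorems and corollaries

For lower bounds we again place $z_0$ at the origin. For $z$ in the middle of $Q$, we write $Y_z=\{p\in Q:\|p-z\|_\infty\ge\varepsilon\}$, which is compact and path-connected.

**Proof of Theorem 1, part 1.** Let $|D|=|D'|\le N$ and $d_B(D,D')\ge\varepsilon$. For the sum-aggregated grid layer, Lemmas 8 and 9 give a vector $a$ with
$$\langle a,\Phi(D)-\Phi(D')\rangle\ge\tfrac{15}{16}-\tfrac2{16}>\tfrac12 . \tag{4}$$
So the grid is faithful.

Next, apply Lemma 1 to $F(p^{(1)},\dots,p^{(n)};t)=\sum_j\Gamma_{p^{(j)}}(t)$ for each $n\le N$. Gaussians with distinct centers are linearly independent, so this function of $t$ determines the multiset. Almost every choice of $4N+1$ centers is therefore faithful. □

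**Proof of Theorem 1, part 2.** Choosing $c$ small, we may assume that $N\ge N_0$ and $h\le N/8$. Replace $\varepsilon$ by $\max\{\varepsilon,\ell/\sqrt N\}\le\varepsilon_0$. This leaves $H$ unchanged and only strengthens the conclusion. Suppose that no split pair collides, so that alternative (b) of Lemma 2 always holds. We show that $h\ge c'H$ for an absolute constant $c'>0$.

*Case $\lambda<40\varepsilon$.* Take $X=[-\frac18,-\frac1{40}]\times[-\frac18,\frac18]$ and $Y=-X$. The combination $g-a_0$ is within $2/N$ of $1-a_0$ on $X$, and within $2/N$ of $-a_0$ on $Y$. One of these two constants has size at least $\frac12$. Dividing by it gives the hypothesis of Lemma 5. Since $R\le40\ell/\lambda$, we obtain $h\ge c'H$.

*Case $\lambda\ge40\varepsilon$.* For each $z_j$ of Lemma 6, take $X=\{z_j\}$ and $Y=Y_{z_j}$, and let $g_j$ be the function in (b). Put
$$G_j(p)=g_j(p)-g_j\big(p+(\varepsilon,0)\big).$$
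The constant term cancels, so all the $G_j$ lie in the span of the same $2h$ Gaussians. We have $G_j(z_j)\ge1-4/N$. We also have $|G_j|\le4/N$ at points of $Q_1$ farther than $2\varepsilon$ from $z_j$. Lemma 6 gives $h\ge c'H$. □

**Proof of Corollary 1.** Make the same reductions. Now $\lambda\ge1/10$, so we are in the second case, with $J=1$ and $z_1=0$. That argument uses Lemma 2 only with $X=\{0\}$ and $Y=Y_0$. Alternative (a) then provides a positive and a negative diagram, which proves part 1.

For part 2, scale the weight so that $N^{-1/5}\le\omega\le1$ on $Q$, and suppose that the layer is faithful. Apply Lemma 2 to $\psi=\omega\varphi$ with $(X,Y)=(\{z\},Y_z)$, for $z=0$ and for $z=(\varepsilon,0)$. This gives functions $g$ and $g'$. Choose $\beta,\beta'$ with $\max\{|\beta|,|\beta'|\}=1$ so that the constant term of $\beta g+\beta'g'$ vanishes.

Then $G_1=(\beta g+\beta'g')/\omega$ is a combination of $h$ Gaussians. It has size at least $1-4/N$ at one of the two points. It has size at most $4N^{-4/5}$ at points of $Q$ farther than $2\varepsilon$ from $0$. Lemma 6 applies. □

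**Proof of Theorem 2.** By (4), some coordinate of the grid layer differs by at least $1/(2\|a\|_1)$. Since $R\le\sqrt N$, inequality (1) absorbs the prefactor in Lemma 9. This gives the lower bound.

For the upper bound, put $K=\lfloor R/20\rfloor\ge R/40$. Let $\psi$ list the monomials of total degree between $1$ and $K$. There are at most $2K^2\le N/8$ of them. Apply Lemma 2 with $X=\{0\}$ and $Y=Y_0$.

Suppose that (b) holds. The even part of $g(x,0)$ is $P(x^2)$, where $\deg P\le K/2$, $P(0)\ge1-2/N$, and $|P|\le2/N$ on $[\varepsilon^2,\frac1{64}]$. The extremal property of Chebyshev polynomials gives
$$|P(0)|\le\frac2N\Big(\frac{1+8\varepsilon}{1-8\varepsilon}\Big)^{K/2}\le\frac2N\,e^{9K\varepsilon}\le2N^{-11/20}.$$
This is a contradiction, because $\ell/\sqrt N\le\varepsilon_0$ forces $N$ to be large.

So (a) holds: a positive diagram $D$ and a negative diagram $D'$ in $Q$ have the same moments up to degree $K$. Put
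$$\nu(\xi)=\sum_{p\in D}e^{i\langle\xi,p\rangle}-\sum_{p\in D'}e^{i\langle\xi,p\rangle}.$$
Taylor's formula and $\|p\|_2\le\sqrt2/8$ give $|\nu(\xi)|\le2N\min\{1,(\|\xi\|_2/K)^{K+1}\}$.

We have $\Gamma_p(t)=\mathbb E\,e^{i\langle\xi,p-t\rangle}$ for $\xi\sim\mathcal N(0,\tau^{-2}I)$. Write $\theta=\tau^2K$. Since $\ln(1+\theta)\le\theta/\sqrt{1+\theta}$,
$$\Pr\big[\|\xi\|_2>K(1+\theta)^{-1/4}\big]=e^{-K\theta/(2\sqrt{1+\theta})}\le(1+\theta)^{-K/2}.$$
Therefore
$$\sup_t\Big|\sum_{p\in D}\Gamma_p(t)-\sum_{p\in D'}\Gamma_p(t)\Big|\le\mathbb E|\nu(\xi)|\le4N(1+\tau^2K)^{-K/4}\le(1+\tau^2R)^{-cR}. \tag{5}$$
The last step absorbs $4N$ using (1), with $\kappa\ge C_0$ large. □

**Proof of Corollary 2.** The difference of the two class scores changes by at least $2\gamma$ between $D$ and $D'$. Hence
$$2\gamma\le\sqrt2\,\Pi\sqrt h\,\|\Phi(D)-\Phi(D')\|_\infty .$$
Now apply (5), noting that mean aggregation only shrinks the difference.

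For the second assertion, take $B=\{z_0\}$ in Lemma 9. Then $\langle a,\Phi(D)\rangle$ is at least $1-\zeta-\frac1{16}$ on positive diagrams and at most $N\zeta+\frac1{16}$ on negative ones. The threshold $\frac12$ separates them. Affine thresholds in dimension $O(R^2)$ have VC dimension $O(R^2)$. □

**Proof of Corollary 3.** Apply Theorem 1 to all the centers together with their reflections in the diagonal. This gives a colliding split pair $D,D'$.

For $p=(b,d)$, let $C_{2j}(p)$ be the cycle of length $2j$ whose attributes alternate between $b$ and $d$. Its extended diagrams consist of:

- $j-1$ copies of $(b,d)$ in $\mathrm{Ord}_0$ and one in $\mathrm{Ext}_0$;
- $j-1$ copies of $(d,b)$ in $\mathrm{Rel}_1$ and one in $\mathrm{Ext}_1$.

The first graph is the disjoint union of one $C_8(p)$ for each $p\in D$ and two copies of $C_4(p)$ for each $p\in D'$. The second graph exchanges the roles of $D$ and $D'$. Each has at most $16N$ vertices. Their multisets of attributed computation trees coincide, so message passing cannot distinguish them.

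The $\mathrm{Ord}_0$ diagrams are $3D+2D'$ and $2D+3D'$. The $\mathrm{Ext}_0$ diagrams are $D+2D'$ and $2D+D'$. The other two types are reflections of these. In each type, the sizes agree and the difference is $\pm(D-D')$ or its reflection, so all the layers agree. The two $\mathrm{Ord}_0$ diagrams lie on $X\cup Y$ and have different counts in $X$. Their bottleneck distance is therefore at least $\varepsilon$. □

**Proof of Table 2.** The first row is Theorem 1.

*Triangles and lines.* Take $D,D'=z_0\pm\frac1{16}\{(0,2),(1,-1),(-1,-1)\}$, so that $d_B(D,D')\ge\frac1{16}$. The two diagrams have the same multisets of values of $p_1$, of $p_1+p_2$ and of $p_1-p_2$. Their line features therefore agree. So do their triangle features, because for $p_2\ge0$,
$$\max\{0,p_2-|t-p_1|\}=(t-p_1+p_2)_+-2(t-p_1)_++(t-p_1-p_2)_+ .$$

*$k$-max.* Fix $p,q\in Q$ at distance $\frac14$. For $0\le j\le N$, let $D_j$ consist of $j$ copies of $p$ and $N-j$ copies of $q$. A faithful layer separates all $N$ consecutive pairs. Each coordinate changes at most once as $j$ increases, so $h\ge N$.

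*Normalized weights.* In the original coordinates, use the centers $\frac\varepsilon4\mathbb Z^2\cap[0,1+\varepsilon]^2$. For each $p$, the numbers $\omega(p)\Gamma_p(t_i)$ form a product probability distribution. In each coordinate, some center is within $\varepsilon/8$ of $p$. The total mass at distance at least $\varepsilon/2$ from $p$ is therefore at most
$$4\sum_{j\ge0}\exp\Big(-\Big[\big(\tfrac12+\tfrac j4\big)^2-\tfrac1{64}\Big]\frac{\varepsilon^2}{2\tau^2}\Big),$$
which is at most $\zeta$ when $\tau\le c\tau_*$. The sum of the coordinates whose centers are at distance less than $\varepsilon/2$ from $B$ is thus a test function for $B$. Lemma 8 gives faithfulness.

*Any continuous transformation.* Suppose that the layer is faithful and $h\le N/8$. Choose $n=\min\{N,\lfloor1/(8\varepsilon)\rfloor^2\}$ points $z_j\in z_0+[-\frac1{16},\frac1{16}]^2$ at mutual distance at least $\varepsilon$. Apply Lemma 2 to each $(\{z_j\},Y_{z_j})$ to obtain $g_j$. The matrix $(g_i(z_j))$ has rank at most $h+1$ and differs from the identity by at most $2/N$ in each entry. The Eckart–Young theorem gives $n-h-1\le4n^2/N^2\le4$. Together with $h\ge1$, this yields $h\ge n/6$. □
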